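\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Finite-Length Trajectories for a Decentralized\\ Multi-Objective Optimization Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents that optimize several objectives together may disagree on the importance of each one. In an algorithm of Blondin and Hale, they average their priorities while taking projected gradient steps. With decreasing stepsizes that are square summable but not summable, their decisions converge to a common minimizer of the prioritized sum. This paper strengthens that conclusion by bounding how much the agents move. Under the same hypotheses, we bound the number of $\epsilon$-fluctuations of the trajectories. For stepsizes $k^{-p}$ with $1/2<p\le1$ the bound is $O(\epsilon^{-1/p})$, and the exponent is optimal. We then determine when every trajectory has finite length. For $\nu$-H\"older gradients and stepsizes $\alpha_k$ satisfying a monotonicity condition, this happens on all networks and problems if and only if $\sum_k\alpha_k^{q}<\infty$, where $q=\min\{2,1/(1-\nu)\}$. For Lipschitz gradients, square summability is therefore the exact condition. The constraint set is an arbitrary compact convex set, and no strong convexity, error bound or Kurdyka--{\L}ojasiewicz inequality is assumed. Two explicit examples establish necessity.
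\end{abstract}

\section{Introduction}

In multi-agent optimization, each member of a network knows one objective function, and the members look for a common decision by exchanging estimates with their neighbors \cite{NOP}. The objectives need not be equally important, and the agents need not agree on their importance. Blondin and Hale \cite{BH} addressed this situation with an algorithm in which the agents average their priorities and use the current priorities as communication weights. Their main theorem \cite[Theorem 4.2]{BH} concerns continuously differentiable convex objectives on a compact convex set. It states that all agents converge to one optimal point when the stepsizes decrease, $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.

Convergence does not say how often an agent revises its decision by a given amount, or how far it travels in total. Both matter when the iterates are carried out as they are computed, for instance as positions of mobile robots. Adding up the bounds $O(\alpha_k)$ on individual steps gives no information, since that series is required to diverge.

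Work on this family of algorithms has weakened the stepsize conditions \cite{WR}, treated general row-stochastic weights \cite{LCLH}, and recently obtained optimal rates for the objective value at the last iterate \cite{WYDW}. These results do not bound the movement of the iterates. For quasi-Fej\'er sequences in general, rates of metastability are known \cite{KLN}, which is a weaker kind of information than a bound on fluctuations. Finite length is usually derived from a Kurdyka--{\L}ojasiewicz inequality \cite{ABS}, as in the analysis of decentralized gradient descent with a constant stepsize \cite{ZY}. Smooth convex functions need not satisfy such an inequality \cite{BP}.

The closest results are centralized. Gradient curves of convex functions, and more generally bounded self-contracted curves, have finite length \cite{MP,DDDL}. The same holds for gradient and projected gradient iterates when the gradient is Lipschitz and the steps are small \cite{GBR,BD}. These arguments use the fact that every step decreases one fixed convex function. In the decentralized algorithm there is no such function, because the balance between agreement and the conflicting objectives shifts with the stepsize.

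This paper analyzes the algorithm of \cite{BH} without modifying it, and proves the following.
\begin{itemize}
\item Under the hypotheses of \cite[Theorem 4.2]{BH}, the number of $\epsilon$-fluctuations has an explicit bound, uniform over all problems with given dimension, diameter and gradient bound (Theorem~\ref{th:fluct}). Convergence is a consequence of this bound.
\item Every trajectory has finite length under summability conditions on the stepsizes and on the modulus of continuity of the gradients (Theorems~\ref{th:length} and~\ref{th:critical}). For the stepsize of order $1/k$ used in \cite{BH}, any H\"older exponent is enough.
\item For $\nu$-H\"older gradients and regular stepsizes, which include those of the form $k^{-p}(\log k)^{-r}$, the condition $\sum_k\alpha_k^{\min\{2,1/(1-\nu)\}}<\infty$ is necessary and sufficient (Theorem~\ref{th:main}). Square summability is needed even for two linear objectives, although the centralized method needs no such condition.
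\end{itemize}
To our knowledge, these are the first finite-length results for a decentralized gradient method with diminishing stepsizes on general convex problems.

Several ingredients are borrowed. The mean width argument behind Lemma~\ref{le:geom} is due to Manselli and Pucci \cite{MP} and was developed in \cite{DDDL}. Its tolerance of slightly obtuse angles was exploited in \cite{DDD}. Viewing a decentralized step as a gradient step on a penalized function goes back at least to \cite{YLY}, and using iterates as comparison points is familiar from \cite{SZ}. Counting fluctuations is standard in ergodic theory \cite{JKRW}. We add a version of the mean width argument that tolerates additive errors. We also use convexity of the penalized function \emph{jointly} in the decisions and the stepsize, which is what reaches the square-summable threshold.

Section~\ref{se:graph} describes the network, and Section~\ref{se:model} the problem and the algorithm. Section~\ref{se:conv} contains the theorems. Section~\ref{se:ex} gives the examples showing that they are sharp, and Section~\ref{se:concl} concludes. The lemmas are proved in the Appendix.

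\section{Graphs and agent interactions}\label{se:graph}

The agents $1,\dots,m$, with $m\ge2$, are the vertices of a connected undirected graph $G$ with edge set $E$ and no loops. We write $j\sim i$ when $\{i,j\}\in E$. Let $L_G$ be the Laplacian of $G$, let $\deg_{\max}$ be its largest degree, and fix $0<c<1/\deg_{\max}$. The matrix $P=I-cL_G$ is symmetric and stochastic. The eigenvalues of $L_G$ lie in $[0,2\deg_{\max}]$ and $0$ is simple, so there is $\rho\in(0,1)$ with
\begin{equation}\label{eq:rho}
\big\|P^k-\tfrac1m\mathbf 1\mathbf 1^{\top}\big\|_2\le\rho^k\qquad(k\ge0).
\end{equation}

\section{Optimization model}\label{se:model}

We first state the problem and then recall the update law of \cite{BH}.

\subsection{Problem formulation}

\begin{assumption}\label{as:f}
The functions $f_1,\dots,f_m:\R^n\to\R$ are convex and of class $C^1$.
\end{assumption}
\begin{assumption}\label{as:X}
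The set $X\subset\R^n$ is compact and convex, and it contains the initial decisions $x^i(0)$.
\end{assumption}
\begin{assumption}\label{as:w}
Each initial priority vector $w^i(0)\in\R^m$ is a probability vector, and the average $w=\frac1m\sum_iw^i(0)$ has positive entries.
\end{assumption}

\begin{problem}
Minimize $f(z)=\sum_{i=1}^mw_if_i(z)$ over $z\in X$.
\end{problem}

Let $f^*$ be the optimal value and $X^*$ the set of minimizers. Every point of $X^*$ is Pareto optimal. By the \emph{network} we mean $G$, $c$ and the initial priorities. We write $|\cdot|$ for the Euclidean norm, $D$ for the diameter of $X$, and $L$ for a bound on all $|\nabla f_i|$ over $X$. The modulus of continuity of the gradients is
\[
\omega(t)=\max_i\,\sup\{|\nabla f_i(z)-\nabla f_i(z')|:\ z,z'\in X,\ |z-z'|\le t\}.
\]

\subsection{Update law}

At iteration $k$, agent $i$ computes
\begin{align}
w^i(k+1)&=w^i(k)+c\sum_{j\sim i}\big(w^j(k)-w^i(k)\big),\label{eq:w}\\
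x^i(k+1)&=P_X\Big[\sum_{j=1}^ma^i_j(k)x^j(k)-\alpha_k\nabla f_i(x^i(k))\Big].\label{eq:x}
\end{align}
Here $P_X$ is the projection onto $X$. The weights are $a^i_j(k)=w^i_j(k)$ for $j\sim i$ and $a^i_i(k)=1-\sum_{j\sim i}w^i_j(k)$, and all others are zero. They form a row-stochastic matrix $A(k)$.

\begin{assumption}\label{as:step}
The stepsizes are positive and nonincreasing, $\alpha_k\to0$, and $\sum_k\alpha_k=\infty$.
\end{assumption}

Assumptions~\ref{as:f}--\ref{as:step} hold throughout. At the network level we write
\[
x_k=(x^1(k),\dots,x^m(k)),\qquad \Delta_k=x_{k+1}-x_k,\qquad y_k=\sum_iw_ix^i(k),
\]
and $d_k=(\nabla f_i(x^i(k)))_{i\le m}$. On $(\R^n)^m$ we use the inner product $\ip xz=\sum_iw_i(x^i)^\top z^i$ and its norm $\|\cdot\|$. This is the usual choice for reversible Markov chains; see \cite{Row} for its use in weighted decentralized optimization. A point $z\in\R^n$ is identified with $(z,\dots,z)$, so that
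\begin{equation}\label{eq:pyth}
\|x_k-z\|^2=\|x_k-y_k\|^2+|y_k-z|^2 .
\end{equation}
Let $\bar A$ be defined like $A(k)$, with every $w^i(k)$ replaced by $w$, and put
\[
\cE(x)=\sum_{\{i,j\}\in E}w_iw_j|x^i-x^j|^2,\qquad \delta_k=\sqrt m\,\rho^kD .
\]

\begin{lemma}\label{le:A}
The operator $\bar A$ is self-adjoint and $\ip x{(I-\bar A)x}=\cE(x)$. There is $\gamma\in(0,1]$, depending only on the network, such that
\[
\gamma\|x-y\|^2\le\cE(x)\le\|x-y\|^2,\qquad\text{where } y=\textstyle\sum_iw_ix^i .
\]
Moreover, $\|(A(k)-\bar A)x\|\le\delta_k$ for all $x\in X^m$.
\end{lemma}

\section{Convergence and length of the trajectories}\label{se:conv}

The analysis does not rely on the theorems of \cite{BH}. It starts with a weighted form of the standard estimates of \cite{NOP}.

\begin{lemma}\label{le:basic}
There are $C_0>0$ and $\kappa\in(0,1)$, depending only on the network, such that the nonincreasing sequence $b_k=C_0(L\alpha_{\lfloor k/2\rfloor}+D\kappa^k)$ satisfies $|x^i(k)-y_k|\le b_k$ for all $i$ and $k$, and
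\begin{equation}\label{eq:basic}
\|x_{k+1}-z\|^2\le\|x_k-z\|^2-2\alpha_k\big(f(y_k)-f(z)\big)+b_k^2\qquad(z\in X).
\end{equation}
\end{lemma}

The next lemma is purely geometric. When all the errors vanish, it is the known length bound for self-contracted sequences \cite{DDDL}.

\begin{lemma}\label{le:geom}
Let $p_0,\dots,p_J$ lie in a subset of diameter at most $D$ of a Euclidean space of dimension $N$. Let $\varepsilon_0,\dots,\varepsilon_{J-1}\ge0$ and $a_{s,t}=\sum_{s\le j<t}\varepsilon_j$. Suppose that for all $s<t<u$ there is a point $z$ with
\[
|z-p_u|\le a_{s,u},\qquad |p_t-z|^2\le|p_s-z|^2+a_{s,t}^2 .
\]
Then $\sum_{j<J}|p_{j+1}-p_j|\le \Gamma_N(D+a_{0,J})$, where $\Gamma_N$ depends only on $N$.
\end{lemma}

For $\epsilon>0$, the \emph{number of $\epsilon$-fluctuations} $N_\epsilon$ is the supremum of all $N$ for which there are times $s_1<t_1\le s_2<\dots\le s_N<t_N$ with $\max_i|x^i(t_j)-x^i(s_j)|\ge\epsilon$ for every $j$. The iterates converge exactly when every $N_\epsilon$ is finite. The first theorem is thus a quantitative form of \cite[Theorem 4.2]{BH}.

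\begin{theorem}\label{th:fluct}
There is $C_n$, depending only on $n$, such that for all times $k_0<\dots<k_J$,
\begin{equation}\label{eq:sample}
\sum_{j<J}\max_i|x^i(k_{j+1})-x^i(k_j)|\le C_n\Big(D+\sum_{j<J}\Big(\sum_{k_j\le k<k_{j+1}}b_k^2\Big)^{1/2}\Big).
\end{equation}
If $\sum_k\alpha_k^2<\infty$, then for every $\epsilon>0$ and every integer $K\ge0$,
\begin{equation}\label{eq:fluct}
N_\epsilon\le K+\frac{2C_nD}{\epsilon}+\frac{8C_n^2}{\epsilon^2}\sum_{k\ge K}b_k^2<\infty,
\end{equation}
and all agents converge to one point of $X^*$.
\end{theorem}

\begin{proof}
Take times $s<t<u$. Let $r$ minimize $f(y_k)$ over $s\le k<u$, and set $z=y_r$. By \eqref{eq:basic}, $\|x_{k+1}-z\|^2\le\|x_k-z\|^2+b_k^2$ for $s\le k<u$. Summing from $s$ to $t-1$ and from $r$ to $u-1$, and using \eqref{eq:pyth}, we get
\[
|y_t-z|^2\le|y_s-z|^2+2\sum_{s\le k<t}b_k^2,\qquad |y_u-z|^2\le2\sum_{s\le k<u}b_k^2 .
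\]
So Lemma~\ref{le:geom} applies to $p_j=y_{k_j}$ with $\varepsilon_j^2=2\sum_{k_j\le k<k_{j+1}}b_k^2$. Since $|x^i(k_{j+1})-x^i(k_j)|\le|p_{j+1}-p_j|+2b_{k_j}$, this gives \eqref{eq:sample}.

In a finite family of $\epsilon$-fluctuations, at most $K$ start before time $K$. The endpoints of the remaining $N$ define at most $2N$ consecutive intervals. By \eqref{eq:sample} and the Cauchy--Schwarz inequality,
\[
N\epsilon\le C_nD+C_n\Big(2N\sum_{k\ge K}b_k^2\Big)^{1/2}.
\]
One of the two terms on the right is at least $N\epsilon/2$, which yields \eqref{eq:fluct}. Hence each $x^i(k)$ converges, and the limits coincide because $b_k\to0$. Summing \eqref{eq:basic} with $z\in X^*$ gives $\sum_k\alpha_k(f(y_k)-f^*)<\infty$. As $\sum_k\alpha_k=\infty$, the limit is optimal.
\end{proof}

For $\alpha_k=\alpha_0(k+1)^{-p}$ with $1/2<p\le1$, the choice $K=\lceil\epsilon^{-1/p}\rceil$ gives $N_\epsilon=O(\epsilon^{-1/p})$. Section~\ref{se:ex1} shows that this exponent cannot be lowered.

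Bounding the length also requires control of the small oscillations caused by overshooting. Their size is measured by
\[
\xi_k=\sup\{t\ge0:\ t\le4\alpha_k\omega(t)\}.
\]
This sequence is nonincreasing and at most $8L\alpha_k$. If $\omega(t)\le Mt^\nu$ with $\nu<1$, then $\xi_k\le(4M\alpha_k)^{1/(1-\nu)}$. For $x\in X^m$ and $\alpha>0$, define
\[
F(x)=\sum_iw_if_i(x^i)-f^*,\qquad H(x,\alpha)=F(x)+\frac{\cE(x)}{2\alpha},\qquad \beta_k=\frac{\xi_k^2}4+D\delta_k .
\]

\begin{lemma}\label{le:H}
The function $H$ is jointly convex on $X^m\times(0,\infty)$, and $H(x,\alpha)\ge-\alpha L^2/(2\gamma)$. For all $k$ and all $z\in X^m$,
\begin{equation}\label{eq:H}
\alpha_k\big(H(x_{k+1},\alpha_k)-H(z,\alpha_k)\big)\le\ip{\Delta_k}{z-x_k}-\tfrac14\|\Delta_k\|^2+\beta_k .
\end{equation}
\end{lemma}

We group the iterations into blocks $B_j=\{k:2^j\le k<2^{j+1}\}$ and set
\[
\ell_j=\Big(2^j\sum_{k\in B_j}\|\Delta_k\|^2\Big)^{1/2},\qquad D_j=\operatorname{diam}\{x_k:\ 2^j\le k\le2^{j+2}\}.
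\]
Then $\sum_{k\in B_j}\|\Delta_k\|\le\ell_j$ and $|x^i(k+1)-x^i(k)|\le w_i^{-1/2}\|\Delta_k\|$. It therefore suffices to bound $\sum_j\ell_j$. Clearly $D_j\le\ell_j+\ell_{j+1}$, and the next lemma is a converse estimate.

\begin{lemma}\label{le:rev}
For all $j\ge0$,
\[
\ell_{j+1}\le\tfrac12\ell_j+4D_j+2\cdot2^{j/2}b_{2^j}+6\cdot2^j\beta_{2^j}^{1/2}.
\]
\end{lemma}

\begin{theorem}\label{th:length}
There is $C$, depending only on $n$ and the network, such that for every agent $i$,
\[
\sum_{k\ge0}|x^i(k+1)-x^i(k)|\le C\Big(D+L\sum_{k\ge0}\frac{\alpha_k}{\sqrt{k+1}}+\sum_{k\ge0}\xi_k\Big).
\]
\end{theorem}

\begin{proof}
The windows $[2^j,2^{j+2}]$ with even $j$ meet only at their endpoints. Apply \eqref{eq:sample} to these endpoints together with two times in each window that realize $D_j$. Each window is cut into at most three intervals. Doing the same for odd $j$ gives
\[
\sum_jD_j\le C\Big(D+\sum_j2^{j/2}b_{2^j}\Big).
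\]
Since $\alpha_k$ and $\xi_k$ are nonincreasing,
\begin{equation}\label{eq:cond}
\sum_j2^{j/2}b_{2^j}\le C\Big(D+L\sum_k\frac{\alpha_k}{\sqrt{k+1}}\Big),\qquad
\sum_j2^j\beta_{2^j}^{1/2}\le C\Big(D+\sum_k\xi_k\Big).
\end{equation}
Now sum Lemma~\ref{le:rev} over $j<J$, use $\ell_0\le D$ and $\|\Delta_0\|\le D$, and let $J\to\infty$.
\end{proof}

For Lipschitz gradients, Theorem~\ref{th:length} covers every stepsize of order $k^{-p}$ with $1/2<p\le1$. It misses square-summable stepsizes such as $k^{-1/2}(\log k)^{-r}$ with $1/2<r\le1$, for which the block errors $2^{j/2}\alpha_{2^j}$ are square summable but not summable. In the next proof, joint convexity of $H$ multiplies these errors by a second square-summable sequence.

\begin{theorem}\label{th:critical}
Suppose that $\sum_k\alpha_k^2<\infty$ and $\sum_k\xi_k<\infty$. Suppose also that, from some time $k_1\ge1$ on, $k^{1/3}\alpha_k$ is nonincreasing and $k^{2/3}\alpha_k$ is nondecreasing. Then $\sum_k|x^i(k+1)-x^i(k)|<\infty$ for every agent $i$.
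\end{theorem}

\begin{proof}
By condensation and \eqref{eq:cond}, the sequences $2^j\alpha_{2^j}^2$, $2^jb_{2^j}^2$ and $2^j\beta_{2^j}^{1/2}$ are summable. Since $D_j\le D$, Lemma~\ref{le:rev} shows that $(\ell_j)$ is bounded. By hypothesis,
\begin{equation}\label{eq:ratio}
(s/t)^{2/3}\le\alpha_t/\alpha_s\le(s/t)^{1/3}\qquad(k_1\le s\le t).
\end{equation}
Put $\tau_j=2^j\alpha_{2^j}$. For $2^j\ge k_1$ it follows that
\begin{equation}\label{eq:tau}
\tfrac12\tau_j\le\sum_{k\in B_j}\alpha_k\le\tau_j,\qquad \tau_j\le2^{-(r-j)/3}\tau_r\quad(r\ge j).
\end{equation}
For $k\ge k_1$ define
\[
h_k=H(x_{k+1},\alpha_k),\qquad Q_k=\min_{k_1\le s\le k}\frac{h_s}{\alpha_s},\qquad \eta_k=h_k-Q_k\alpha_k\ge0 .
\]
The sequence $(Q_k)$ is nonincreasing, and it is bounded below by Lemma~\ref{le:H}. Theorem~\ref{th:fluct} gives $F(x_k)\to0$, and \eqref{eq:ratio} gives $\cE(x_{k+1})\le b_k^2=O(\alpha_k^2)$. Hence $\eta_k\to0$. Let $u_j$ minimize $\eta_k$ over $B_j$, and set
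\[
\zeta_j=\eta_{u_j},\qquad Z_j=(\tau_j\zeta_j)^{1/2},\qquad p_j=x_{u_j+1}.
\]

Fix an integer $K\ge3$, to be chosen at the end, and take $j_0$ with $2^{j_0-K}\ge k_1$. Below, $j\ge j_0$. For a bounded nonnegative sequence $(a_j)$ write $[a]=\sum_{j=j_0}^Ja_j$. The symbol $O(1)$ denotes a quantity that is bounded as $J\to\infty$ and may depend on $K$. Constants $C$ depend on neither $J$ nor $K$. Shifting the index by $r$ changes $[a]$ by at most $|r|\sup_ja_j$. Consequently, convolution with geometrically decaying weights multiplies $[a]$ by at most the sum of the weights, up to an additive $O(1)$.

\medskip\noindent\emph{Step 1: comparison with a later iterate.}
Let $k\in B_j$ and $u\ge k$. Put $\bar Q=Q_{2^{j-K}}$ and $\theta_j=\bar Q-Q_{2^{j+1}}\ge0$, and note that $\sum_j\theta_j<\infty$. Choose $s\in[k_1,2^{j-K}]$ with $h_s=\bar Q\alpha_s$. Write $\alpha_k=\lambda\alpha_s+(1-\lambda)\alpha_u$. Then
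\[
0\le\lambda\le\alpha_k/\alpha_s\le(s/2^j)^{1/3}\le\tfrac12 .
\]
Let $z=\lambda x_{s+1}+(1-\lambda)x_{u+1}$. By joint convexity and $Q_u\le\bar Q$,
\[
H(z,\alpha_k)\le\lambda h_s+(1-\lambda)h_u\le\bar Q\alpha_k+(1-\lambda)\eta_u .
\]
Also $h_k\ge\eta_k+(\bar Q-\theta_j)\alpha_k$. Thus \eqref{eq:H} gives
\begin{equation}\label{eq:three}
\alpha_k\eta_k\le(1-\lambda)\big(\alpha_k\eta_u+\ip{\Delta_k}{x_{u+1}-x_k}\big)+\lambda\|\Delta_k\|\,\|x_{s+1}-x_k\|+\theta_j\alpha_k^2+\beta_k .
\end{equation}
If $s\in B_r$, then $r\le j-K$ and
\[
\lambda\|x_{s+1}-x_k\|\le2\cdot2^{-(j-r)/3}(\ell_r+\dots+\ell_j)\le2\cdot2^{-K/6}\bar\ell_j,\qquad\text{where }\ \bar\ell_j=\sum_{t=0}^j2^{-(j-t)/6}\ell_t .
\]
Multiply \eqref{eq:three} by $2/(1-\lambda)\in[2,4]$ and express the inner product through squared norms. This yields, for all $k\in B_j$ and $u\ge k$,
\begin{equation}\label{eq:key}
2\alpha_k\eta_k+\|x_{k+1}-x_{u+1}\|^2\le\|x_k-x_{u+1}\|^2+2\alpha_k\eta_u+\phi_k,
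\end{equation}
where
\[
\phi_k=8\cdot2^{-K/6}\bar\ell_j\|\Delta_k\|+4\theta_j\alpha_k^2+4\beta_k+\|\Delta_k\|^2
\]
does not depend on $u$. Put $R_j=(\sum_{k\in B_j}\phi_k)^{1/2}$. Since $\ell_j\le\bar\ell_j$,
\[
R_j\le3\cdot2^{-K/12}\bar\ell_j+2\big(\theta_j2^j\alpha_{2^j}^2\big)^{1/2}+2\big(2^j\beta_{2^j}\big)^{1/2}+2^{-j/2}\ell_j .
\]
The last three terms are summable, the first of them by the Cauchy--Schwarz inequality. So $(R_j)$ is bounded and
\begin{equation}\label{eq:R}
[R]\le C2^{-K/12}[\ell]+O(1).
\end{equation}

\medskip\noindent\emph{Step 2: the quantities $Z_j$.}
Sum \eqref{eq:key} over $k\in B_j$ with $u=u_{j+1}$. By \eqref{eq:tau}, we obtain $\zeta_j-\zeta_{j+1}\le(D_j^2+R_j^2)/\tau_j$. Since $\zeta_j\to0$, summing these inequalities and using \eqref{eq:tau} again gives
\[
Z_j\le\sum_{r\ge j}2^{-(r-j)/6}(D_r+R_r).
\]
So $(Z_j)$ is bounded and
\begin{equation}\label{eq:Z}
[Z]\le C([D]+[R])+O(1),
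\end{equation}
where $[D]$ refers to the sequence $(D_j)$.

\medskip\noindent\emph{Step 3: from diameters to lengths.}
Let $u_j<k<2^{j+2}$ and $u=u_{j+3}$, so that $u\ge2k$. Write $\alpha_k=(1-\mu)\alpha_{k-1}+\mu\alpha_u$ with $\mu\in[0,1]$. By \eqref{eq:ratio},
\[
\mu\le\frac{1/k}{1-2^{-1/3}}\le5\cdot2^{-j}.
\]
For $z=(1-\mu)x_k+\mu x_{u+1}$, joint convexity and $Q_u\le Q_{k-1}$ give
\[
H(z,\alpha_k)\le(1-\mu)h_{k-1}+\mu h_u\le Q_{k-1}\alpha_k+\eta_{k-1}+\mu\zeta_{j+3}.
\]
Moreover $\ip{\Delta_k}{z-x_k}\le\frac18\|\Delta_k\|^2+2\mu^2(D_j+D_{j+2})^2$. Hence, by \eqref{eq:H},
\[
\frac{\|\Delta_k\|^2}{8\alpha_k}\le\eta_{k-1}-\eta_k+(Q_{k-1}-Q_k)\alpha_k+\mu\zeta_{j+3}+\frac{2\mu^2(D_j+D_{j+2})^2+\beta_k}{\alpha_k}.
\]
Sum over $u_j<k<2^{j+2}$. This range contains $B_{j+1}$, and on it $\alpha_{2^j}/4\le\alpha_k\le\alpha_{2^j}$. The differences $\eta_{k-1}-\eta_k$ add up to at most $\zeta_j$. After multiplication by $16\tau_j$ we get
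\[
\ell_{j+1}^2\le C\Big(Z_j^2+Z_{j+3}^2+(D_j+D_{j+2})^2+(Q_{2^j}-Q_{2^{j+2}})2^j\alpha_{2^j}^2+4^j\beta_{2^j}\Big).
\]
The square roots of the last two terms are summable. Together with \eqref{eq:Z}, this gives
\begin{equation}\label{eq:l}
[\ell]\le C([D]+[R])+O(1).
\end{equation}

\medskip\noindent\emph{Step 4: the diameters.}
Put $\varepsilon_r=R_r+2\sum_{v\ge r+K}2^{-(v-r)/6}Z_v$. Let $v\ge r+K$ and apply \eqref{eq:key} with $u=u_v$. Over any run of steps $k$ within $B_r$, the quantity $\|x_k-p_v\|^2$ increases by at most
\begin{equation}\label{eq:lag}
2\tau_r\zeta_v+R_r^2\le2\cdot2^{-(v-r)/3}Z_v^2+R_r^2\le\varepsilon_r^2 .
\end{equation}
If $j_0\le s<t<v$ are congruent modulo $K$, it follows that
\[
\|p_t-p_v\|^2\le\|p_s-p_v\|^2+\sum_{r=s}^t\varepsilon_r^2 .
\]
Therefore Lemma~\ref{le:geom} applies, in dimension $mn$, to the points $p_j$ in each residue class. We take $z=p_v$ and assign the error $\varepsilon_j+\dots+\varepsilon_{j+K}$ to the step from $p_j$ to $p_{j+K}$. Adding over the $K$ classes,
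\[
\sum_{j=j_0}^J\|p_{j+K}-p_j\|\le CK[\varepsilon]+O(1).
\]
For $2^{j+1}\le k\le2^{j+3}$, \eqref{eq:lag} also gives
\[
\|x_k-p_{j+2K}\|\le\|p_j-p_{j+2K}\|+\varepsilon_j+\varepsilon_{j+1}+\varepsilon_{j+2},
\]
and $D_{j+1}$ is at most twice the right side. Thus
\begin{equation}\label{eq:D}
[D]\le CK[\varepsilon]+O(1)\le CK\big([R]+2^{-K/6}[Z]\big)+O(1).
\end{equation}

\medskip\noindent\emph{Step 5: conclusion.}
From $D_j\le\ell_j+\ell_{j+1}$, \eqref{eq:R} and \eqref{eq:Z} we have $[Z]\le C[\ell]+O(1)$. Combining this with \eqref{eq:R}, \eqref{eq:l} and \eqref{eq:D} gives
\[
[\ell]\le CK2^{-K/12}[\ell]+O(1).
\]
Choose $K$ with $CK2^{-K/12}\le\frac12$. The partial sums $[\ell]$ are then bounded.
\end{proof}

Call the stepsizes \emph{regular} if each of the sequences $k^{1/2}\alpha_k$ and $k^{2/3}\alpha_k$ is eventually monotone. Products of powers of $k$, $\log k$, $\log\log k$, and so on, are regular. For such stepsizes the preceding conditions are exact, which is our main result.

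\begin{theorem}\label{th:main}
Let the stepsizes be regular, let $0<\nu\le1$, and put $q=1/(1-\min\{\nu,\frac12\})$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sum_k\alpha_k^q<\infty$.
\item[(b)] For every network, every problem whose gradients are $\nu$-H\"older on $X$, and all initial decisions, the agents converge to one point of $X^*$ and
\[
\sum_{k\ge0}|x^i(k+1)-x^i(k)|<\infty\quad\text{for all } i.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a). As $q\le2$, the stepsizes are square summable, and Theorem~\ref{th:fluct} gives convergence. Since $X$ is bounded, the gradients are H\"older with exponent $\min\{\nu,\frac12\}$. Hence $\xi_k=O(\alpha_k^q)$ is summable. If $k^{2/3}\alpha_k$ is eventually nonincreasing, the bound of Theorem~\ref{th:length} is finite. Otherwise $k^{2/3}\alpha_k$ is eventually nondecreasing. Square summability forces $k^{1/2}\alpha_k$, and with it $k^{1/3}\alpha_k$, to be eventually nonincreasing, so Theorem~\ref{th:critical} applies.

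If (a) fails, then (b) fails by Proposition~\ref{pr:one} when $\nu\le\frac12$, and by Proposition~\ref{pr:two} when $\nu>\frac12$.
\end{proof}

Under (a), each sequence of objective values $f_j(x^i(k))$ also has bounded variation. The agents therefore approach the Pareto front along paths of finite length in the objective space as well.

\section{Sharpness results}\label{se:ex}

Two scenarios exhibit the two causes of infinite length. The first is overshooting, and the second is conflict between objectives.

\subsection{First scenario: identical objectives}\label{se:ex1}

\begin{proposition}\label{pr:one}
Let $0<\nu<1$. For every network and all stepsizes satisfying Assumption~\ref{as:step}, there is a problem with $n=1$ and $\nu$-H\"older gradients, together with initial decisions, such that
\[
|x^i(k+1)-x^i(k)|\ge\tfrac12\alpha_k^{1/(1-\nu)}\quad\text{for all } i \text{ and } k.
\]
\end{proposition}

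\begin{proof}
Let $q=1/(1-\nu)$ and $s_k=\sum_{j\ge0}2^{-j-1}\alpha_{k+j}^q$. Then
\[
\tfrac12\alpha_k^q\le s_k\le\alpha_k^q,\qquad s_k-s_{k+1}\ge\tfrac12(s_{k+1}-s_{k+2})>0 .
\]
The numbers $t_k=\alpha_ks_k^\nu$ decrease strictly to $0$. So $r_k=\sum_{j\ge0}(-1)^jt_{k+j}$ is positive, tends to $0$, and satisfies $r_k+r_{k+1}=t_k$. By $\alpha_k\ge s_k^{1-\nu}$ and the concavity of $s\mapsto s^\nu$,
\[
r_k-r_{k+2}=t_k-t_{k+1}\ge\alpha_k(s_k^\nu-s_{k+1}^\nu)\ge\nu(s_k-s_{k+1})\ge\tfrac\nu3(s_k-s_{k+2}).
\]
Put $z_k=(-1)^kr_k$ and $X=[z_1,z_0]$. Define $\chi(z_k)=(-1)^ks_k$ and $\chi(0)=0$. Interpolate linearly between $z_k$ and $z_{k+2}$, and extend $\chi$ by constants outside $X$. The last display shows that $\chi$ is nondecreasing and Lipschitz.

Let every $f_i$ be a primitive of $\operatorname{sign}(\chi)|\chi|^\nu$. It is convex and has a $\nu$-H\"older derivative. Start all agents at $z_0$. Since $A(k)$ is row stochastic and $z_k-\alpha_kf_i'(z_k)=z_{k+1}$, we have $x^i(k)=z_k$ for all $k$. Finally, $|z_{k+1}-z_k|=t_k\ge s_k\ge\frac12\alpha_k^q$.
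\end{proof}

For stepsizes of order $k^{-p}$, this example has $N_\epsilon=\Omega(\epsilon^{-(1-\nu)/p})$. As $\nu$ can be arbitrarily small, the exponent $1/p$ obtained from Theorem~\ref{th:fluct} is optimal.

\subsection{Second scenario: two linear objectives}

\begin{proposition}\label{pr:two}
Let the stepsizes be regular with $\sum_k\alpha_k^2=\infty$. Consider two agents, both with priorities $(\frac12,\frac12)$, and the objectives
\[
f_1(u,s,v)=v+s,\qquad f_2(u,s,v)=v-s .
\]
There are a compact convex set $X\subset\R^3$ and a common initial decision for which both trajectories have infinite length.
\end{proposition}

The objectives keep the agents at a distance of order $\alpha_k$ from each other. We shape $X$ so that the slope they meet in the direction $u$ changes sign from one scale to the next.

\begin{proof}
\emph{The scales.} Since $\sum_k\alpha_k^2=\infty$, the sequence $k^{2/3}\alpha_k$ is eventually nondecreasing. In particular $\kappa_0=\inf_k\alpha_{k+1}/\alpha_k\in(0,1]$. Let $N_0\ge1$ be a time after which both monotonicity properties hold. We choose integers $N_j$, with $a_j=\alpha_{N_j}$, and a positive nonincreasing sequence $(t_j)$ such that
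\[
N_{j+1}\ge256N_j,\qquad a_{j+1}\le a_j/16,\qquad t_j\le N_ja_j^2,\qquad \sum_jt_j=\infty .
\]
If $k^{1/2}\alpha_k$ is nonincreasing after $N_0$, take $N_j=256^jN_0$ and $t_j=N_ja_j^2$; the series diverges by condensation. Otherwise let $N_j$ grow fast enough and take $t_j=N_0a_0^2$.

\emph{The set.} For a parameter $\delta>0$, put $S_j=t_0+\dots+t_j$ and $r_j=\delta t_j/S_j$. The sequence $(r_j)$ is nonincreasing. By the Abel--Dini theorem, $\sum_jr_j=\infty$ and $\sum_jt_j/S_j^2<\infty$. For $j\ge1$ set
\[
c_j=(-1)^jr_j,\qquad \sigma_j=\frac{16r_{j-1}}{N_ja_j},\qquad \theta_j=\frac{16\sigma_jr_j}{a_j}\le\frac{256\,\delta^2t_{j-1}}{S_{j-1}^2}.
\]
Since $N_{j+1}a_{j+1}\ge256^{1/3}N_ja_j\ge3N_ja_j$, we have $\sum_{l>j}\sigma_l\le\sigma_j/2$. Fix $\delta$ so small that $\sum_j(\sigma_j+\theta_j)\le\kappa_0/8$, and define
\[
\psi_j(u,s)=\max\big\{0,\ \theta_j(|s|-a_j/4)+\sigma_j|u-c_j|\big\},\qquad \psi=\sum_{j\ge1}\psi_j .
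\]
The function $\psi_j$ vanishes near every point with $|u|\le r_j$ and $|s|<a_j/8$. The sum $\psi$ is convex, even in $s$ and $(\kappa_0/8)$-Lipschitz, and $\psi(0,0)=0$.

We run the algorithm from the origin with the epigraph of $\psi$ as the constraint set. The estimates below show that the trajectories are bounded. Intersecting the epigraph with a large closed ball then gives a compact $X$ with the same trajectories.

\emph{One step.} By symmetry, $x^2(k)=(u_k,s_k,v_k)$ and $x^1(k)=(u_k,-s_k,v_k)$. So $x^2(k+1)$ is the projection of $(u_k,\alpha_k,v_k-\alpha_k)$. Suppose that $v_k=\psi(u_k,s_k)$ and $0\le s_k\le2\alpha_k/\kappa_0$, as is true for $k=0$. Then $|\psi(u_k,\alpha_k)-v_k|\le\alpha_k/4$. The point to be projected is thus below the graph of $\psi$, and its projection is on the graph.

Let $\lambda_k=v_{k+1}-v_k+\alpha_k$. By the optimality condition for the projection, $\lambda_k>0$ and $(u_{k+1},s_{k+1})$ minimizes
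\[
\tfrac12|(u,s)-(u_k,\alpha_k)|^2+\lambda_k\psi(u,s).
\]
This minimizer lies within $\lambda_k/8$ of $(u_k,\alpha_k)$. Hence $|\lambda_k-\alpha_k|=|v_{k+1}-v_k|\le\alpha_k/4+\lambda_k/64$, and so
\begin{equation}\label{eq:ex}
\tfrac12\alpha_k\le\lambda_k\le2\alpha_k,\qquad \tfrac34\alpha_k\le s_{k+1}\le\tfrac54\alpha_k .
\end{equation}
The supposition therefore holds at $k+1$, and \eqref{eq:ex} holds for all $k$.

\emph{The oscillation.} The number $u_{k+1}$ minimizes $\frac12(u-u_k)^2+\lambda_k\psi(u,s_{k+1})$. Each $\psi_l(\cdot,s)$ is nondecreasing on $[r_l,\infty)$ and nonincreasing on $(-\infty,-r_l]$. Hence $|u_k|\le r_0$ for all $k$. We show by induction on $j\ge1$ that
\[
u_{2N_j}=c_j,\qquad |u_k|\le r_j\quad(k\ge2N_j).
\]
For $k\ge N_j$ we already know that $|u_k|,|u_{k+1}|\le r_{j-1}$, and \eqref{eq:ex} gives $s_{k+1}<a_{j-1}/8$. So the terms $\psi_l$ with $l<j$ vanish near $(u_{k+1},s_{k+1})$. By convexity, $u_{k+1}$ also minimizes
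\[
\tfrac12(u-u_k)^2+\lambda_k\chi_k(u),\qquad\text{where }\chi_k=\sum_{l\ge j}\psi_l(\cdot,s_{k+1}).
\]
In particular, for $k\ge N_j$, $|u_k|\le r_j$ implies $|u_{k+1}|\le r_j$.

For $N_j\le k<2N_j$ we have $\alpha_k\ge a_j/2$, so $s_{k+1}>a_j/4$ and $\lambda_k\ge a_j/4$. Then $\chi_k$ is the sum of $\sigma_j|u-c_j|$ and a $(\sigma_j/2)$-Lipschitz convex function, whence
\[
|u_{k+1}-c_j|\le\max\{0,\ |u_k-c_j|-a_j\sigma_j/8\}.
\]
Since $N_ja_j\sigma_j/8=2r_{j-1}\ge|u_{N_j}-c_j|$, we get $u_{2N_j}=c_j$, which completes the induction. Each trajectory therefore has length at least $\sum_{j\ge1}(r_j+r_{j+1})=\infty$.
\end{proof}

The centralized projected gradient method has a trajectory of finite length on the same problem \cite{BD}. The infinite length is thus caused by distributing the objectives among the agents.

\section{Conclusions}\label{se:concl}

We strengthened the convergence theorem for the priority-based algorithm of \cite{BH} in two ways. Its original hypotheses already give a uniform bound on the number of fluctuations. For H\"older gradients and regular stepsizes, one summability condition characterizes finite length, and for Lipschitz gradients it is square summability. The constants in our bounds grow rapidly with the dimension, and we have not tried to optimize them. For Lipschitz gradients, we leave open the irregular square-summable stepsizes covered by neither Theorem~\ref{th:length} nor Theorem~\ref{th:critical}. Proposition~\ref{pr:two} is proved for one network, and its extension to every network is also left open.

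\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{le:A}]
We have $((I-\bar A)x)^i=\sum_{j\sim i}w_j(x^i-x^j)$, so
\[
\ip z{(I-\bar A)x}=\sum_{\{i,j\}\in E}w_iw_j(z^i-z^j)^\top(x^i-x^j).
\]
This proves the first two claims. The identity $\|x-y\|^2=\sum_{i<j}w_iw_j|x^i-x^j|^2$ gives $\cE(x)\le\|x-y\|^2$. Because $G$ is connected, the kernel of $I-\bar A$ consists of the consensus vectors, and we let $\gamma$ be its smallest positive eigenvalue.

By \eqref{eq:w}, $w^i(k)-w=\sum_j([P^k]_{ij}-\frac1m)w^j(0)$. By \eqref{eq:rho}, this vector has $\ell^1$ norm at most $\sqrt m\rho^k$. Row $i$ of $A(k)-\bar A$ is obtained from it by merging some entries into the $i$th. So this row has sum zero and $\ell^1$ norm at most $\sqrt m\rho^k$, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:basic}]
Let $e_k=\|x_k-y_k\|\le D$. Since $A(k)x_k\in X^m$, we have $\|x_{k+1}-A(k)x_k\|\le L\alpha_k$. By Lemma~\ref{le:A}, the spectrum of $\bar A$ on the orthogonal complement of the consensus vectors lies in $[0,1-\gamma]$. Hence $e_{k+1}\le(1-\gamma)e_k+L\alpha_k+\delta_k$. Iterating from time $\lfloor k/2\rfloor$,
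\[
e_k\le(1-\gamma)^{k/2}D+\big(L\alpha_{\lfloor k/2\rfloor}+\delta_{\lfloor k/2\rfloor}\big)/\gamma .
\]
Also $|x^i(k)-y_k|\le w_i^{-1/2}e_k$.

Replacing $A(k)$ by $\bar A$ in \eqref{eq:x} moves $x_{k+1}$ by at most $\delta_k$ within $X^m$. So, for $z\in X$,
\begin{align*}
\|x_{k+1}-z\|^2&\le\|\bar Ax_k-\alpha_kd_k-z\|^2+2D\delta_k\\
&\le\|x_k-z\|^2-2\alpha_k\ip{d_k}{x_k-z}+2\alpha_kLe_k+\alpha_k^2L^2+2D\delta_k,
\end{align*}
where we used $\|\bar Ax_k-z\|\le\|x_k-z\|$ and $\|\bar Ax_k-x_k\|\le e_k$. By convexity,
\[
\ip{d_k}{x_k-z}\ge\sum_iw_if_i(x^i(k))-f(z)\ge f(y_k)-f(z)-Le_k .
\]
The total error is $4\alpha_kLe_k+\alpha_k^2L^2+2D\delta_k$. Both claims follow with $\kappa=\max\{\rho,1-\gamma\}^{1/2}$ and $C_0$ large enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:geom}]
Let $\Lambda=2(N+2)$, and lift the points to $Y_j=(p_j,\Lambda a_{0,j})\in\R^{N+1}$. Fix $s<J$ and write $V_t=Y_t-Y_s$. For $s<t<u$ and $v=p_t-p_s$, the hypothesis gives $v^\top(z-p_s)\ge\frac12(|v|^2-a_{s,t}^2)$. Hence
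\[
v^\top(p_u-p_s)\ge\tfrac12|v|^2-\tfrac12a_{s,t}^2-|v|a_{s,u}.
\]
Adding $\Lambda^2a_{s,t}a_{s,u}\ge\Lambda^2a_{s,t}^2$, we obtain
\begin{equation}\label{eq:angle}
V_t^\top V_u\ge\tfrac12|V_t|^2-\Lambda^{-1}|V_t||V_u| .
\end{equation}

Suppose $V_{s+1}\ne0$. By \eqref{eq:angle} with $t=s+1$, we have $|V_u|\ge|V_{s+1}|/4$ for all $u>s$. By \eqref{eq:angle} again, the unit vectors $V_u/|V_u|$ have pairwise inner products at least $-1/\Lambda$. Let $g$ be the point of least norm in their convex hull. By Carath\'eodory's theorem it is a convex combination of at most $N+2$ of them, so
\[
|g|^2\ge\frac1{N+2}-\frac1\Lambda=\frac1\Lambda .
\]
Minimality gives $g^\top V_u\ge|g|^2|V_u|$. Therefore every unit vector $e$ within distance $\frac12\Lambda^{-1/2}$ of $-g/|g|$ satisfies
\[
e^\top V_u\le-\frac{|V_u|}{2\sqrt\Lambda}\le-\frac{|V_{s+1}|}{8\sqrt\Lambda}\qquad(u>s).
\]
These vectors $e$ form a cap whose normalized measure $\sigma_N>0$ depends only on $N$.

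Let $W_s$ be the mean of $\max_{u\ge s}e^\top Y_u$ over the unit sphere. The maximum is nonincreasing in $s$ for every $e$, so
\[
W_s-W_{s+1}\ge\frac{\sigma_N}{8\sqrt\Lambda}|Y_{s+1}-Y_s| .
\]
This also holds when $V_{s+1}=0$. Summing over $s$ and using $W_0-W_J\le D+\Lambda a_{0,J}$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:H}]
The function $F$ is convex, and $\cE(x)/\alpha=\alpha\cE(x/\alpha)$ is the perspective of a convex function. So $H$ is jointly convex. With $y=\sum_iw_ix^i\in X$, we have $F(x)\ge-L\|x-y\|$ and $\cE(x)\ge\gamma\|x-y\|^2$. Minimizing over $\|x-y\|$ gives the lower bound on $H$.

We claim that $\alpha_kt\,\omega(t)\le\frac14(t^2+\xi_k^2)$ for all $t\ge0$. Put $t'=4\alpha_k\omega(t)$, so that the left side is $tt'/4$. If $t'<t$, the claim is clear. Otherwise $t'\le4\alpha_k\omega(t')$, so $t\le t'\le\xi_k$ and the claim again holds.

The error of the linearization of $f_i$ over a step of length $t$ in $X$ is at most $t\,\omega(t)$. The claim and convexity therefore give
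\[
\alpha_k\big(F(x_{k+1})-F(z)\big)\le\alpha_k\ip{d_k}{x_{k+1}-z}+\tfrac14\|\Delta_k\|^2+\tfrac14\xi_k^2 .
\]
Similarly, since $\cE$ is a convex quadratic form with $\cE(\Delta_k)\le\|\Delta_k\|^2$,
\[
\tfrac12\cE(x_{k+1})-\tfrac12\cE(z)\le\ip{(I-\bar A)x_k}{x_{k+1}-z}+\tfrac12\|\Delta_k\|^2 .
\]
Finally, the variational inequality for the projections in \eqref{eq:x} and Lemma~\ref{le:A} give
\[
\ip{(I-\bar A)x_k+\alpha_kd_k}{x_{k+1}-z}\le\ip{\Delta_k}{z-x_k}-\|\Delta_k\|^2+D\delta_k .
\]
Adding the three inequalities yields \eqref{eq:H}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:rev}]
Put $N=2^j$, and let $r$ minimize $F(x_k)$ over $N\le k\le4N$. For these $k$ set
\[
g_k=\tfrac12\cE(x_k)+\alpha_k\big(F(x_k)-F(x_r)\big)\ge0 .
\]
Let $N\le k<4N$. Apply \eqref{eq:H} with $z=x_k$ and with $z=x_r$, and use $\alpha_{k+1}\le\alpha_k$, $\beta_k\le\beta_N$ and $\cE(x_r)\le b_N^2$. This gives
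\[
g_{k+1}\le g_k-\tfrac14\|\Delta_k\|^2+\beta_N,\qquad g_{k+1}\le\tfrac12b_N^2+D_j\|\Delta_k\|+\beta_N .
\]
By the first inequality, $g_{2N}\le g_{k+1}+N\beta_N$ for $k\in B_j$. Summing the second over $B_j$ then gives
\[
Ng_{2N}\le\tfrac12Nb_N^2+D_j\ell_j+2N^2\beta_N .
\]
Summing the first over $B_{j+1}$, we conclude that
\[
\ell_{j+1}^2\le8N(g_{2N}+2N\beta_N)\le8D_j\ell_j+4Nb_N^2+32N^2\beta_N .
\]
Take square roots and use $(8D_j\ell_j)^{1/2}\le\frac12\ell_j+4D_j$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{NOP} Nedi\'c, A., Ozdaglar, A., Parrilo, P.A.: Constrained consensus and optimization in multi-agent networks. IEEE Trans. Autom. Control 55 (2010)
\bibitem{BH} Blondin, M.J., Hale, M.: A decentralized multi-objective optimization algorithm. arXiv:2010.04781 (2020)
\bibitem{WR} Wang, P., Ren, W.: Distributed subgradient-based multi-agent optimization with more general step sizes. arXiv:1602.00048 (2016)
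\bibitem{LCLH} Li, W., Chen, Z., Lou, Y., Hong, Y.: Convergence properties of the distributed projected subgradient algorithm over general graphs. arXiv:2103.16993 (2021)
\bibitem{WYDW} Wu, H., Yin, C., Dai, Y., Wang, L.: Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992 (2026)
\bibitem{KLN} Kohlenbach, U., Leu\c{s}tean, L., Nicolae, A.: Quantitative results on Fej\'er monotone sequences. Commun. Contemp. Math. 20 (2018)
\bibitem{ABS} Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems. Math. Program. 137 (2013)
\bibitem{ZY} Zeng, J., Yin, W.: On nonconvex decentralized gradient descent. IEEE Trans. Signal Process. 66 (2018)
\bibitem{BP} Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. 195 (2022)
\bibitem{MP} Manselli, P., Pucci, C.: Maximum length of steepest descent curves for quasi-convex functions. Geom. Dedicata 38 (1991)
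\bibitem{DDDL} Daniilidis, A., David, G., Durand-Cartagena, E., Lemenant, A.: Rectifiability of self-contracted curves in the Euclidean space and applications. J. Geom. Anal. 25 (2015)
\bibitem{GBR} Gupta, C., Balakrishnan, S., Ramdas, A.: Path length bounds for gradient descent and flow. J. Mach. Learn. Res. 22 (2021)
\bibitem{BD} B\"ohm, A., Daniilidis, A.: Ubiquitous algorithms in convex optimization generate self-contracted sequences. J. Convex Anal. 29 (2022)
\bibitem{DDD} Daniilidis, A., Deville, R., Durand-Cartagena, E.: Metric and geometric relaxations of self-contracted curves. J. Optim. Theory Appl. 182 (2019)
\bibitem{YLY} Yuan, K., Ling, Q., Yin, W.: On the convergence of decentralized gradient descent. SIAM J. Optim. 26 (2016)
\bibitem{SZ} Shamir, O., Zhang, T.: Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. In: Proc. ICML (2013)
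\bibitem{JKRW} Jones, R.L., Kaufman, R., Rosenblatt, J.M., Wierdl, M.: Oscillation in ergodic theory. Ergodic Theory Dynam. Systems 18 (1998)
\bibitem{Row} Row-stochastic matrices can provably outperform doubly stochastic matrices in decentralized learning. arXiv:2511.19513 (2025)
\end{thebibliography}

\end{document}
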